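# A complexity dichotomy for the pooling problem on subgraph-closed classes of networks

Claude

*Autonomous unpublished manuscript*

**Abstract** The pooling problem asks for a cheapest flow from sources, through blending pools, to terminals with quality bounds. In this work, its complexity is determined on every class of networks obtained by requiring the underlying undirected graph to lie in a given class closed under taking subgraphs. Call a vertex of degree at least four a junction. For any fixed positive number of quality parameters, an optimal flow can be computed in polynomial time if those connected graphs of the class that contain a junction have boundedly many junctions and paths of bounded length. On every other class the problem is NP-hard. If the number of quality parameters is unrestricted, the dividing condition is that these graphs have bounded size. The main step is a proof of NP-hardness with one pool and one quality parameter when arcs from sources to terminals are allowed. The network in that proof is a path with three leaves attached to one end. The new hardness results concern exact optimization and are proved in the ordinary, not the strong, sense.

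**Keywords** Pooling problem · Computational complexity · Dichotomy theorem · Parametric linear programming · Treedepth

## 1 Introduction

Refineries and other process plants often mix raw materials in tanks before combining the mixtures into products. Each product has to meet specifications, such as a limit on its sulfur content. All streams leaving a tank have the same composition, and this makes the planning model bilinear. The model is known as the *pooling problem*. Haverly [15] showed that it can have several local optima already in a small network with one pool, one quality parameter, and a few arcs that bypass the pool.

Alfaki and Haugland [1] proved that the problem is strongly NP-hard with one pool and many quality parameters, and Dey and Gupte [9] studied its approximability. Haugland [13] proved NP-hardness with one quality parameter, even with two sources and two terminals. He also proved it for networks with small in-degrees or small out-degrees, and he asked for a closer description of the border between easy and hard instance classes. Each reduction in [1, 13] uses either unboundedly many quality parameters or unboundedly many pools with several entering and several leaving arcs.

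On the tractable side, the problem is a linear program (LP) if each pool has only one entering or only one leaving arc [13]. With one pool and no bypassing arcs, it is polynomially solvable if the number of quality parameters [1], terminals [13] or sources [5, 14] is bounded. Baltean-Lugojan and Misener [2] allow bypassing arcs. They solve the case of one pool and one quality parameter when supplies and pool capacity are unlimited and demands are fixed, and they discuss how combinatorial complexity emerges without these assumptions. Boland et al. [5] survey the known cases and observe that the border is only partly characterized.

The current work determines the border for all restrictions on the undirected graph of the network that are preserved when vertices and edges are deleted. Call a vertex of degree at least four a *junction*. Components without junctions give LPs. For a fixed number of quality parameters, it is proved that the problem is polynomially solvable if the other components have boundedly many junctions and paths of bounded length. It is NP-hard on every other subgraph-closed class (Theorem 4). Theorem 5 gives the corresponding dichotomy for an unrestricted number of quality parameters.

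The central case is the *broom*, a path with three leaves attached to one end. With bypassing arcs allowed, the problem is proved NP-hard on brooms with one pool and one quality parameter (Theorem 2). As in Haverly's example, the pool has two entering and two leaving arcs, and the long linear part of the network interacts with it through a single arc. For general constraint matrices, it is known that one concave square [17], or one parameter in the matrix [6], causes NP-hardness. The difficulty here is that the constraints form a path, with the nonconvexity at one end.

The algorithm rests on a general fact about LPs whose data are polynomials in a fixed number of parameters. If the incidence graph has bounded treedepth, then polynomially many rational formulas describe an optimal solution for all parameter values at which one exists (Lemma 2).

Section 2 contains definitions and cited results. The algorithm is given in Sect. 3. Brooms are treated in Sect. 4, and the remaining hard networks in Sect. 5. The dichotomies are proved in Sect. 6, and Sect. 7 lists open questions.

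## 2 Preliminaries

### 2.1 Definitions

A network $D=(S,P,T,A)$ has sources $S$, pools $P$, terminals $T$, and arcs $A\subseteq (S\times P)\cup(P\times T)\cup(S\times T)$. Arcs in $S\times T$ are called *direct*. An instance also specifies a finite set $K$ of quality parameters and the following rational data: arc costs $c_{ij}$ of any sign, node capacities $b_i\ge0$, source qualities $q_s^k$, and terminal bounds $u_t^k$.

A *flow* is a vector $x\in\mathbb R_+^A$ that is conserved at the pools and sends at most $b_i$ units through each node $i$. Write $w_s^k=q_s^k$ for $s\in S$. The flow is *feasible* if there are pool qualities $w_p^k$ such that

$$\sum_{s:(s,p)\in A}q_s^kx_{sp}=w_p^k\sum_{t:(p,t)\in A}x_{pt}\qquad p\in P,\ k\in K,\tag{1}$$

$$\sum_{i:(i,t)\in A}(w_i^k-u_t^k)\,x_{it}\le0\qquad t\in T,\ k\in K.\tag{2}$$

**Problem 1** The POOLING PROBLEM: Compute a feasible flow of minimum cost $\sum_{(i,j)\in A}c_{ij}x_{ij}$.

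The minimum is attained, because the zero flow is feasible and $w$ can be confined to a box. To *solve* an instance means to output an optimal flow exactly, with real algebraic numbers as coordinates. Hardness is proved through the decision version, which asks for a feasible flow of cost at most $\zeta$. In the reductions to it given below, the answer can also be read from an optimal flow in polynomial time. Any affine function of the arc flows can serve as the cost, since its constant term can be moved into $\zeta$.

The model in [13] has no direct arcs. A direct arc can be replaced by a pool with one entering and one leaving arc, but this changes the graph. The dichotomies hold in both models: the algorithms allow direct arcs, and the required hardness results hold without them.

The *graph of $D$* is its underlying undirected graph. Paths are undirected, and their length is their number of edges. A pool is *mixing* if it has at least two entering and at least two leaving arcs. Every mixing pool is a *junction*, that is, a vertex of degree at least four. For a graph class $\mathcal G$, the POOLING PROBLEM *on* $\mathcal G$ consists of all instances whose graph is in $\mathcal G$.

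**Definition 1** A graph class $\mathcal G$ is *tame* if there is a constant $\gamma$ such that every connected graph in $\mathcal G$ that contains a junction has at most $\gamma$ junctions and no path longer than $\gamma$.

Three kinds of graphs will be needed.

- A *broom* of length $e\ge1$ is a path of length $e$, from its *head* to its *tip*, with three further leaves attached to the head.
- A *bouquet of length $e$* consists of any number of brooms of length $e$ whose tips are identified. The common vertex is the *hub*.
- A *bouquet of width* $j\in\{1,2,3,4\}$ consists of any number of heads, each adjacent to the same $j$ shared vertices and to $4-j$ leaves of its own.

### 2.2 Preliminary results

**Proposition 1** [13, Proposition 3] *An instance without mixing pools can be formulated as an LP of polynomial size.*

**Proposition 2** [1] *The POOLING PROBLEM with $|P|=1$, no direct arcs, and unrestricted $K$ is strongly NP-hard.*

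All polynomials below have rational coefficients and are encoded densely.

**Proposition 3** [3] *For each fixed $d$, the following can be done in polynomial time.*

(a) *Given a list of polynomials in $d$ variables, list all sign vectors that they realize on $\mathbb R^d$.*

(b) *Given a prenex first-order formula over the reals with at most $d$ variables, free or bound, decide whether it is satisfiable. If it is, compute a satisfying point whose coordinates are given as rational functions of one real algebraic number.*

The linear complementarity problem $\mathrm{LCP}(M,r)$ asks for $z\ge0$ with $Mz+r\ge0$ and $z^\top(Mz+r)=0$. A real matrix $M$, not necessarily symmetric, is *positive definite* if $z^\top Mz>0$ for all $z\ne0$. Its principal submatrices are then positive definite and have positive determinants.

**Proposition 4** [7] *If $M$ is positive definite, then $\mathrm{LCP}(M,r)$ has exactly one solution for every $r$.*

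## 3 Networks with few mixing pools and short paths

An *elimination forest* of a graph is a rooted forest on its vertices such that every edge of the graph joins a vertex to one of its ancestors. Its *depth* is the largest number of vertices on a path from a root to a leaf. The least possible depth is the *treedepth* of the graph.

The algorithm removes roots one level at a time and treats their unknown values as additional parameters. For LPs with constant data, multipliers of linking constraints are used recursively as parameters by Cslovjecsek et al. [8]. Here the matrix also varies. Degeneracy is avoided by the classical regularization of monotone complementarity problems [7].

In the *graph of a square matrix* $M$, distinct indices $i$ and $j$ are adjacent if $M_{ij}$ or $M_{ji}$ is not identically zero.

**Lemma 1** *Fix $d$ and $h$. Let the entries of $M(\theta)$ and $r(\theta)$ be polynomials in $\theta\in\mathbb R^d$, and let an elimination forest of depth at most $h$ for the graph of $M$ be given. In polynomial time, one can compute a family $\mathcal B$ of index sets that contains the support of the solution $z(\theta)$ of $\mathrm{LCP}(M(\theta),r(\theta))$ whenever $M(\theta)$ is positive definite.*

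*Proof* We use induction on $h$, for all $d$ simultaneously. For $h=0$, take $\mathcal B=\{\emptyset\}$.

Suppose first that the forest is one tree, with root $i$ and remaining indices $I$. Introduce a new parameter $\xi$, and consider
$$\mathrm{LCP}\big(M_{II}(\theta),\ r_I(\theta)+\xi M_{Ii}(\theta)\big).$$
This problem has $d+1$ parameters and an elimination forest of depth at most $h-1$, so induction gives a family $\mathcal B'$. For $\xi=z_i(\theta)$, its unique solution is $z_I(\theta)$. The sets $B$ and $B\cup\{i\}$, for $B\in\mathcal B'$, therefore suffice.

In general, the problem splits into independent problems on the vertex sets $V_1,\dots,V_m$ of the trees. Compute their families $\mathcal B_1,\dots,\mathcal B_m$ as above. For $B\in\mathcal B_l$, let $z^B$ equal $-M_{BB}^{-1}r_B$ on $B$ and zero elsewhere. If $M(\theta)$ is positive definite, then by uniqueness $B$ is the support of $z(\theta)$ within $V_l$ exactly when
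$$z^B>0\ \text{ on }B\qquad\text{and}\qquad Mz^B+r\ge0\ \text{ on }V_l.\tag{3}$$

By Cramer's rule, each quantity in (3) is a polynomial divided by $\det M_{BB}>0$. The numerators can be computed in polynomial time by interpolation, since $d$ is fixed. Apply Proposition 3(a) to all these numerators, for all $l$ and $B$ together. For each sign vector under which exactly one member of each $\mathcal B_l$ passes the test (3), put the union of these members into $\mathcal B$.

This family contains all the required supports. It is obtained by one recursive call per tree and polynomial further work. ∎

The *incidence graph* of an LP has a vertex for each variable and for each inequality other than nonnegativity. A variable is adjacent to the inequalities in which it occurs.

**Lemma 2** *Fix $d$ and $h$. Consider*
$$\mathrm{LP}(\theta):\qquad\min\{c(\theta)^\top x:\ U(\theta)x\ge g(\theta),\ x\ge0\},$$
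*whose data are polynomials in $\theta\in\mathbb R^d$. Let an elimination forest of depth at most $h$ for its incidence graph be given. In polynomial time, one can compute a list of vectors of rational functions of $\theta$ with the following property: whenever $\mathrm{LP}(\theta)$ has an optimal solution, some member of the list is defined at $\theta$ and is optimal.*

*Proof* Put
$$M=\begin{pmatrix}0&-U^\top\\ U&0\end{pmatrix},\qquad r=\begin{pmatrix}c\\-g\end{pmatrix}.$$
The solutions of $\mathrm{LCP}(M,r)$ are the optimal primal-dual pairs. The graph of $M+\varepsilon I$ is the incidence graph, and this matrix is positive definite for $\varepsilon>0$. Apply Lemma 1 to it with parameters $(\theta,\varepsilon)$.

For each $B\in\mathcal B$, write the corresponding vector $z^B$ as
$$z^B(\theta,\varepsilon)=\frac{\sum_jN_{B,j}(\theta)\,\varepsilon^j}{\sum_jD_{B,j}(\theta)\,\varepsilon^j},$$
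where the denominator is $\det(M_{BB}+\varepsilon I)$. The list consists of the primal parts of all vectors $N_{B,j}/D_{B,j}$ with $D_{B,j}\not\equiv0$.

Fix $\theta$ such that $\mathrm{LCP}(M,r)$ has a solution $z^*$, and let $z^\varepsilon$ solve $\mathrm{LCP}(M+\varepsilon I,r)$. Complementarity and the skew-symmetry of $M$ give
$$0\ge(z^\varepsilon-z^*)^\top\big((Mz^\varepsilon+\varepsilon z^\varepsilon+r)-(Mz^*+r)\big)=\varepsilon\,(z^\varepsilon-z^*)^\top z^\varepsilon.$$
Hence $\|z^\varepsilon\|\le\|z^*\|$.

Some $B\in\mathcal B$ is the support of $z^\varepsilon$ along a sequence $\varepsilon\downarrow0$. Let $j$ be the least index with $D_{B,j}(\theta)\ne0$. Boundedness forces $N_{B,i}(\theta)=0$ for $i<j$, so the sequence converges to $N_{B,j}(\theta)/D_{B,j}(\theta)$. By continuity, the limit solves $\mathrm{LCP}(M,r)$. ∎

**Theorem 1** *For each fixed $\gamma$, the POOLING PROBLEM with $|K|\le\gamma$, at most $\gamma$ mixing pools, and no path longer than $\gamma$ can be solved in polynomial time.*

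*Proof* Adding a constant to all qualities and bounds does not affect feasibility, so assume $q\ge0$. Let $\theta$ consist of the at most $\gamma^2$ qualities of the mixing pools. Define $\mathrm{LP}(\theta)$ with the given costs and with nonnegative variables $x_{ij}$ and $f_{ij}^k$. The latter represent the amount of component $k$ on arc $(i,j)$. There are two kinds of constraints.

- The *node constraints* are the capacities, conservation of $x$ and of each $f^k$ at the pools, and $\sum_if_{it}^k\le u_t^k\sum_ix_{it}$ at the terminals.
- The *arc constraints* are $f_{ij}^k=w_i^kx_{ij}$. They are imposed if $i$ is a source, a mixing pool, or a pool with a single entering arc $(s,i)$. In the last case, $w_i^k=q_s^k$.

Any other pool has no entering arc or at most one leaving arc, so conservation already determines the amounts leaving it. Thus $x$ is a feasible flow exactly when it extends to a feasible point of $\mathrm{LP}(\theta)$ for some $\theta$.

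A depth-first search forest of the graph of $D$ is an elimination forest of depth at most $\gamma+1$. Replace each node by a chain of its at most $2\gamma+3$ inequalities. For each arc, hang a chain of its at most $3\gamma+1$ variables and inequalities below the chain of its deeper end. This gives an elimination forest of bounded depth for the incidence graph.

Apply Lemma 2. Each $\mathrm{LP}(\theta)$ is feasible and bounded, so some member of the list gives an optimal flow at some $\theta$. For each member, consider the following condition on $\theta$: the member is defined and feasible at $\theta$, and for all $\theta'$ it costs no more than any member that is defined and feasible at $\theta'$. After clearing denominators, this is a formula of polynomial size with at most $2\gamma^2$ variables. Proposition 3(b) yields an optimal flow. ∎

## 4 Networks with a single mixing pool

The path of a broom will describe a Klee–Minty cube [16] with coordinates $y_1,\dots,y_N$. The pool will contribute a cost close to $-y_N^2$. For a suitable cube, some linear function agrees with $y_N^2$ at all $2^N$ vertices. This is the identity behind the sawtooth approximation of the square [4, 18]; see also [12] on projections of such cubes.

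Tilting the facets slightly breaks these ties. To first order, the cost of a vertex becomes a sum of quadratic charges collected by a walk on the real line. We first show that such walks are hard to optimize, and then construct the network.

### 4.1 Walks with quadratic charges

**Problem 2** QUADRATIC JUMPS: Given are positive multiples $J_1,\dots,J_N$ of 16 with $J_i\ge16J_{i-1}$, signs $\sigma_i\in\{-1,1\}$, polynomials $\varphi_i$ of degree at most two, and a rational $\zeta$. Each $d\in\{0,1\}^N$ defines a *walk* by
$$y_0=0,\qquad y_i=\begin{cases}y_{i-1},&d_i=0,\\ J_i+\sigma_iy_{i-1},&d_i=1.\end{cases}$$
Is there a walk with $\sum_id_i\varphi_i(y_{i-1})\le\zeta$?

By induction, $0\le y_{i-1}\le J_i/15$. Call a function of the walk *admissible* if it is a constant plus a sum $\sum_id_i\varphi_i(y_{i-1})$ with $\deg\varphi_i\le2$. Admissible functions form a vector space. For any polynomial $g$,
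$$g(y_i)-g(y_{i-1})=d_i\big(g(J_i+\sigma_iy_{i-1})-g(y_{i-1})\big).$$
Summing this identity shows that the following functions are admissible:

- every polynomial of degree at most two in one position $y_i$;
- the difference $y_j^3-y_i^3$, if $i<j$ and $\sigma_{i+1}=\dots=\sigma_j=1$.

The reduction is from the following NP-complete problem [11].

**Problem 3** EXACT COVER BY 3-SETS: Given three-element sets $X_1,\dots,X_m\subseteq\{1,\dots,n\}$, is $\{1,\dots,n\}$ a disjoint union of some of them?

The walk has one stage for each $X_k$. In a walk of cost zero, stage $k$ records the set covered by the chosen members of $X_{k+1},\dots,X_m$, together with the decision on $X_k$. The record is written three times. This repetition allows admissible functions to separate it from the position at which the stage began.

Define the *code* of a set $X\subseteq\{1,\dots,n\}$ as $\langle X\rangle=\sum_{e\in X}16^e$, and put
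$$W=\langle\{1,\dots,n\}\rangle,\qquad B=16^{n+1},\qquad\Theta=1+B+B^2,\qquad\mathcal A=\{a\in16\mathbb Z:0\le a\le2W\}.$$
An integer $L\ge B^3$ is chosen in Lemma 4. Let $\Gamma=16(L+\Theta)$.

*Stage* $k$, for $k=1,\dots,m$, begins with $3(n+1)$ steps of sign $+1$ and lengths $\Gamma^k16^e$, where $e=0,\dots,3n+2$. It ends with one step of sign $-1$ and length $\Gamma^k(L+\Theta)$. These lengths satisfy the conditions of Problem 2.

Fix a stage $k$, and measure positions in units of $\Gamma^k$. Its initial position $v$ lies in $[0,1/15]$. Divide its steps of sign $+1$ into three consecutive blocks of $n+1$ steps. The positions at the ends of the blocks are given by
$$z_0=v,\qquad z_r=z_{r-1}+B^{r-1}\rho_r\quad(r=1,2,3),$$
where $\rho_r$ can be any number with $n+1$ hexadecimal digits, each 0 or 1. All $z_r$ lie in $[0,B^3]$. The least significant digit $\chi_r$ of $\rho_r$ is the indicator $d_i$ of the first step of block $r$, which starts at $z_{r-1}$.

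Let $\chi$ be the indicator of the last step of the stage, and put $\tau=z_3-\Theta\chi$. Let $v'$ be the final position, measured in units of $\Gamma^{k+1}$. Then $\Gamma v'$ equals $\tau$ if $\chi=0$, and $L-\tau$ if $\chi=1$. In both cases,
$$\Gamma v'(L-\Gamma v')=\tau(L-\tau).\tag{4}$$

Say that the stage *spells* $a\in\mathcal A$ if $\rho_1=\rho_2=\rho_3=a+\chi$. In that case $\chi_1=\chi_2=\chi_3=\chi$, and $a$ is a code. Conversely, every code can be spelled with either value of $\chi$, whatever happened in earlier stages.

**Lemma 3** *Let $g(a,\chi,v)$ be a polynomial of degree at most three without a $v^3$ term. In polynomial time, one can compute a polynomial $E[g]$ of degree at most three in $z_0,\dots,z_3,\chi_1,\chi_2,\chi_3$, depending only on $g$ and $B$, with two properties: it is admissible, and it equals $g(a,\chi,v)$ whenever the stage spells $a$.*

*Proof* For $\chi\in\{0,1\}$ and $\rho=a+\chi$, we have $g=g_0(\rho,v)+\chi g_1(\rho,v)$, where
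$$g_0=g(\rho,0,v),\qquad g_1=g(\rho-1,1,v)-g(\rho,0,v).$$
Here $g_0$ has no $v^3$ term, and $\deg g_1\le2$.

Let $(\kappa_0,\kappa_1,\kappa_2,\kappa_3)=(0,1,1+B,\Theta)$. These numbers are distinct. By the Vandermonde determinant, the powers $(v+\kappa_r\rho)^j$, $r=0,\dots,j$, form a basis of the homogeneous polynomials of degree $j$ in $(\rho,v)$. Solving linear systems of constant size therefore gives
$$g_0=\sum_{0\le r\le j\le3}\lambda_{jr}(v+\kappa_r\rho)^j,\qquad g_1=\sum_{0\le r\le j\le2}\lambda'_{jr}(v+\kappa_r\rho)^j.$$
Comparing coefficients of $v^3$ gives $\sum_r\lambda_{3r}=0$. Define
$$E[g]=\sum_{0\le r\le j\le3}\lambda_{jr}z_r^j+\sum_{0\le r\le j\le2}\lambda'_{jr}\,\chi_{r+1}z_r^j.$$
The terms with $j=3$ add up to a linear combination of the admissible differences $z_r^3-z_0^3$. Each other term is admissible by itself. If the stage spells $a$, then $z_r=v+\kappa_r\rho$ and $\chi_r=\chi$, so $E[g]=g(a,\chi,v)$. ∎

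Define
$$Q(a,v)=\Theta^2a^2-\frac{2\Theta a}{L}\,\Gamma v\,(L-\Gamma v),\qquad H=\tau^2-v^2-\frac1L\,E\big[2\Theta a(\Theta a+v)^2\big].$$
Inside the brackets, $a$ is a formal variable, so $H$ is a function of the walk alone. It is admissible, because $\tau^2=z_3^2+\chi(\Theta^2-2\Theta z_3)$.

**Lemma 4** *An integer $L\ge B^3$ can be computed in polynomial time such that, for all $a\in\mathcal A$ and all walks, $H+Q(a,v')=0$ if the stage spells $a$, and $H+Q(a,v')>1/2$ otherwise.*

*Proof* We have $\tau-\Theta a=v+\Delta$, where
$$\Delta=\sum_{r=1}^3B^{r-1}(\rho_r-a-\chi).$$
Since $|\rho_r-a-\chi|<B$, the integer $\Delta$ is zero exactly when the stage spells $a$. By (4),
$$H+Q(a,v')=(v+\Delta)^2-v^2+\frac{2\Theta a\tau^2-E[2\Theta a(\Theta a+v)^2]}{L}.\tag{5}$$
If $\Delta=0$, then $\tau=\Theta a+v$, and (5) vanishes by Lemma 3.

If $\Delta\ne0$, then $(v+\Delta)^2-v^2\ge|\Delta|(|\Delta|-2/15)\ge13/15$. The numerator in (5) is a polynomial of degree at most three in quantities bounded by $B^3$, and its coefficients do not depend on $L$. Compute a bound $C_0$ on its absolute value, and take $L=\lceil\max\{B^3,3C_0\}\rceil$. Then (5) is at least $13/15-1/3>1/2$. ∎

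**Lemma 5** *QUADRATIC JUMPS is NP-hard.*

*Proof* Write $v_k$, $H_k$ and $E_k$ for the objects of stage $k$, so that its $v'$ is $v_{k+1}$. Put $Q_0(a,v)=(a-W)^2$, and $Q_k=Q$ for $k\ge1$. Lemma 3 applies to
$$g^{(k)}(a,\chi,v)=Q_{k-1}(a+\chi\langle X_k\rangle,v).$$
Compute an integer $\omega$ exceeding $2|E_k[g^{(k)}]|$ for all $k$ and all walks. Define admissible functions by $F_0=0$ and
$$F_k=F_{k-1}+\omega^{k-1}E_k[g^{(k)}]+\omega^kH_k.$$
Note that $F_k$ and $v_{k+1}$ depend only on the first $k$ stages.

Call $a$ *$k$-good* if it is the code of a set whose complement is a disjoint union of some of $X_1,\dots,X_k$. Only $W$ is 0-good. The sum of two codes is a code exactly when the sets are disjoint. Hence $a$ is $k$-good exactly when it is a code and one of $a$ and $a+\langle X_k\rangle$ is $(k-1)$-good.

We claim that for each $a\in\mathcal A$, the function
$$F_k+\omega^kQ_k(a,v_{k+1})\tag{6}$$
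is nonnegative on all walks, and vanishes on some walk exactly when $a$ is $k$-good.

This is clear for $k=0$. Assume it for $k-1$. Then $F_{k-1}\ge0$, because $F_0=0$ and $Q(0,v)=0$. If stage $k$ does not spell $a$, then by Lemma 4 the value of (6) exceeds
$$\omega^k/2-\omega^{k-1}\big|E_k[g^{(k)}]\big|>0.$$
If it does spell $a$, then Lemmas 3 and 4 show that (6) equals
$$F_{k-1}+\omega^{k-1}Q_{k-1}(a+\chi\langle X_k\rangle,v_k).$$
In this case $a$ is a code, so $a+\chi\langle X_k\rangle\in\mathcal A$, and the induction hypothesis applies. Since $\chi$ and the earlier stages can be chosen freely, the claim follows.

Take $k=m$ and $a=0$. Then $F_m\le0$ is achievable exactly when an exact cover exists. The numbers $L$, $\Gamma$ and $\omega$ have polynomial encoding length, and only powers with exponent $O(m)$ occur. Thus $F_m$ can be written in the form of Problem 2 in polynomial time. ∎

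### 4.2 Walks by reflections

**Problem 4** MIRRORS: Given are positive integers $\mu_1,\dots,\mu_N$ with $\mu_j>2\mu_{j-1}$, and integers $\alpha_j$, $\beta_j$ and $\zeta$. For $d\in\{0,1\}^N$, let
$$y_0=0,\qquad h_j=\mu_j-y_{j-1},\qquad y_j=y_{j-1}+2d_jh_j.$$
Is there a $d$ with $\Phi(d):=\sum_jd_j(\alpha_jh_j^2+\beta_jh_j)\le\zeta$?

Here $d_j=1$ reflects the current position in the point $\mu_j$. By induction, $0\le y_j\le2\mu_j$ and $1\le h_j\le\mu_j$.

**Lemma 6** *MIRRORS is NP-hard.*

*Proof* Replace each step of QUADRATIC JUMPS, of length $J$ and sign $\sigma$, by a group of mirrors at
$$\tfrac{2}{16}J,\ \tfrac{10}{16}J\quad\text{if }\sigma=1,\qquad\qquad\tfrac2{16}J,\ \tfrac5{16}J,\ \tfrac{11}{16}J\quad\text{if }\sigma=-1.$$
Each mirror position is more than twice the preceding one, also between groups. Using all mirrors of a group maps $y$ to $J+\sigma y$.

Let $j$ and $j+1$ be consecutive mirrors in a group, and put $\delta=\mu_{j+1}-\mu_j>0$. Then $h_{j+1}=\delta+h_j$ if $d_j=0$, and $h_{j+1}=\delta-h_j$ if $d_j=1$. Checking the four cases gives
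$$d_jh_j(\delta-h_j)+d_{j+1}h_{j+1}(h_{j+1}-\delta)=h_jh_{j+1}\,|d_j-d_{j+1}|.\tag{7}$$

Now let $j$ be the first mirror of its group, and suppose that the whole group is used. The functions $h_j$, $h_j^2$ and $h_{j+1}=\delta-h_j$ span all polynomials of degree at most two in $y_{j-1}$. Rational $\alpha_j$, $\beta_j$ and $\beta_{j+1}$ can therefore be chosen to reproduce the charge of the jump. Set the other coefficients to zero.

Let $M$ exceed $|\zeta|+\sum_j(|\alpha_j|\mu_j^2+|\beta_j|\mu_j)$. For each pair of consecutive mirrors in a group, add $M$ times the left side of (7) to the objective. The objective retains the required form. It exceeds $\zeta$ if some group is used only partly, and otherwise it equals the cost of the corresponding walk. Finally, multiply all coefficients and $\zeta$ by a common denominator. ∎

Given an instance of MIRRORS, let $C$ be the maximum of $N$, $\mu_N$ and all $|\alpha_j|$ and $|\beta_j|$. Put
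$$\varepsilon=\frac1{100C^6},\qquad\pi_j=1-\varepsilon\alpha_j>0,\qquad R_j=(1+\pi_j)\mu_j.$$
With $y_0=0$, define a polytope and a linear function by
$$Y=\{y\in\mathbb R^N:\ y_{j-1}\le y_j\le R_j-\pi_jy_{j-1}\ \text{ for all }j\},\qquad\Lambda(y)=\sum_j(2\mu_j+\varepsilon\beta_j)(y_j-y_{j-1}).$$

**Lemma 7** *The minimum of $\Lambda(y)-y_N^2$ over $Y$ differs from $2\varepsilon\min_d\Phi(d)$ by at most $\varepsilon/4$.*

*Proof* For $d\in\{0,1\}^N$, let $\tilde y_j$ be at its lower bound if $d_j=0$ and at its upper bound if $d_j=1$. With $\tilde h_j=\mu_j-\tilde y_{j-1}$, this means
$$\tilde y_j=\tilde y_{j-1}+d_j(2-\varepsilon\alpha_j)\tilde h_j.$$
Let $y_j$ and $h_j$ be the quantities of Problem 4 for the same $d$. Then
$$|\tilde y_j-y_j|\le|\tilde y_{j-1}-y_{j-1}|+\varepsilon C|\tilde h_j|.$$
By induction, $|\tilde y_j-y_j|\le2\varepsilon C^2j\le2\varepsilon C^3<1$ and $0<\tilde h_j\le2C$. In particular, each lower bound is below the corresponding upper bound, so $\tilde y\in Y$.

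Both bounds on $y_j$ are affine in $y_{j-1}$. Induction on the number of coordinates therefore shows that $Y$ is the convex hull of the $2^N$ points $\tilde y$. The concave function $\Lambda(y)-y_N^2$ attains its minimum at one of them. Telescoping gives
$$\sum_j2\mu_j(\tilde y_j-\tilde y_{j-1})-\tilde y_N^2=\sum_j\big((\tilde y_{j-1}-\mu_j)^2-(\tilde y_j-\mu_j)^2\big)=\sum_jd_j(1-\pi_j^2)\tilde h_j^2.$$
Since $1-\pi_j^2=\varepsilon\alpha_j(2-\varepsilon\alpha_j)$, it follows that
$$\Lambda(\tilde y)-\tilde y_N^2=2\varepsilon\sum_jd_j\Big(1-\frac{\varepsilon\alpha_j}2\Big)\big(\alpha_j\tilde h_j^2+\beta_j\tilde h_j\big).$$
Each summand differs from the corresponding summand of $\Phi(d)$ by at most $6\varepsilon C^5+2\varepsilon C^4+3\varepsilon C^4\le11\varepsilon C^5$. The sum is thus within $11\varepsilon C^6<1/8$ of $\Phi(d)$. ∎

### 4.3 Brooms

**Theorem 2** *The POOLING PROBLEM with $|P|=|K|=1$ and direct arcs allowed is NP-hard on brooms. Without direct arcs, it is NP-hard on brooms with $|K|=1$ and one mixing pool.*

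*Proof* We reduce from MIRRORS and omit the index of the quality parameter. Put $Z=R_N+1+4R_N^3/\varepsilon$.

The network has sources $s_1,\dots,s_N,s',s''$, terminals $t_1,\dots,t_{N+1},t'$, and one pool $p$. Each $s_j$ has direct arcs to $t_j$ and $t_{j+1}$. The pool has arcs from $s'$ and $s''$, and arcs to $t'$ and $t_{N+1}$. The graph is a broom with head $p$ and tip $t_1$.

For $j\le N$, the nodes $s_j$ and $t_j$ have capacity $R_j$. All other nodes have capacity $Z$. The qualities and bounds are
$$q_{s_N}=0,\qquad u_{t_j}=q_{s_j}+1\quad(1\le j\le N),\qquad q_{s_{j-1}}=u_{t_j}+\pi_j\quad(2\le j\le N),$$
$$q_{s'}=0,\qquad q_{s''}=u_{t'}=Z,\qquad u_{t_{N+1}}=1.$$

Denote the flows on $(s_j,t_{j+1})$, $(s_j,t_j)$, $(s'',p)$ and $(p,t_{N+1})$ by $y_j$, $\bar y_j$, $x''$ and $z$, respectively. Let $y_0=0$. The unused capacities at $s_j$ and $t_{N+1}$ are
$$\delta_j=R_j-y_j-\bar y_j,\qquad\delta=Z-z-y_N.$$
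Let $M$ be the sum of the absolute values of the coefficients of $y_1,\dots,y_N$ in $\Lambda$. The cost is
$$\Lambda(y)+M\sum_j\delta_j+Z^3\delta+Z^2+Zy_N-Z^2x''.\tag{8}$$
We show that its minimum over the feasible flows equals the minimum over $Y$ of
$$\Psi(y)=\Lambda(y)+Z^2+Zy_N-\frac{Z^3}{Z-y_N}=\Lambda(y)-y_N^2-\frac{y_N^3}{Z-y_N}.$$

Consider a feasible flow. The capacity and the quality bound at $t_j$ give
$$y_{j-1}\le y_j+\delta_j,\qquad\pi_jy_{j-1}\le\bar y_j\le R_j-y_j.$$
Put $y'_j=\min\{y_j,\dots,y_N\}$. Then $y'$ is nondecreasing and $0\le y'\le y$, so $y'\in Y$. Moreover, $y'_N=y_N$ and $y_j-y'_j\le\sum_i\delta_i$. Consequently,
$$\Lambda(y)+M\sum_j\delta_j\ge\Lambda(y').\tag{9}$$

At most $Z$ units pass through the pool, so its quality is at least $x''$ whenever it carries flow. The bound at $t_{N+1}$ then gives $x''z\le z+y_N\le Z$. Hence $x''(Z-y_N)=x''(z+\delta)\le Z+Z\delta$. As $Z-y_N\ge1$, we obtain
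$$Z^2x''\le\frac{Z^3}{Z-y_N}+Z^3\delta.\tag{10}$$
By (9) and (10), the cost (8) is at least $\Psi(y')$.

Conversely, let $y\in Y$. Put $\bar y_j=R_j-y_j$, $z=Z-y_N$ and $x''=Z/(Z-y_N)\le Z$. Send $Z-x''$ units on $(s',p)$ and $y_N$ units on $(p,t')$. The pool quality is then $x''$, the flow is feasible, and its cost is $\Psi(y)$.

Finally, $0\le y_N^3/(Z-y_N)\le\varepsilon/4$ on $Y$. By Lemma 7, the optimal cost is within $\varepsilon/2$ of $2\varepsilon\min\Phi$. Since $\Phi$ is integer-valued, the optimal cost is at most $2\varepsilon\zeta+\varepsilon/2$ for a yes-instance, and at least $2\varepsilon\zeta+3\varepsilon/2$ for a no-instance. This proves the first statement.

For the second, subdivide each direct arc by a pool of sufficient capacity. The graph remains a broom. ∎

## 5 Networks with many mixing pools

The proof of [13, Theorem 3] uses a bouquet of width four, in which each pool chooses between a clean and a contaminated route. The same gadget is used here for all bouquets.

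**Problem 5** SUBSET SUM: Given positive integers $g_1,\dots,g_n$ and $g$, do some of the $g_i$ add up to $g$?

This problem is NP-complete [11].

**Theorem 3** *Fix a width $j\in\{1,2,3,4\}$ or a length $e\ge1$. The POOLING PROBLEM with $|K|=1$ and no direct arcs is NP-hard on the subgraphs of the bouquets of that width or length.*

*Proof* The $i$th head is a pool $p_i$ of capacity $g_i$. Its neighbors are a clean source of quality 0, a contaminated source of quality 1, a strict terminal with bound 0, and a tolerant terminal with bound 1. Let $x_i$ be the flow from the clean source to $p_i$, and let $z_i$ be the flow from $p_i$ to the strict terminal.

If $z_i>0$, then $p_i$ receives only clean flow. Thus $x_i\ge z_i$ in every feasible flow. If $x_i=z_i$ and $p_i$ is saturated, then $x_i\in\{0,g_i\}$. Both values are possible: send $g_i$ units from the clean source to the strict terminal, or from the contaminated source to the tolerant terminal.

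Some nodes, including all $p_i$, will be *marked*. The cost is $\sum_i(x_i-z_i)$ plus the total unused capacity at marked nodes. It is nonnegative, and we take $\zeta=0$. Capacities that are not specified equal $\sum_ig_i$.

For width $j$, one of the shared vertices is a common clean source. It is marked and has capacity $g$. The other $j-1$ shared vertices take any $j-1$ of the three remaining roles, and the leaves take the rest. Cost zero is achievable exactly when there are $x_i\in\{0,g_i\}$ with sum $g$. This also covers length 1.

For length $e\ge2$, assign the vertices at distances $1,2,\dots,e$ from $p_i$ on its path to the hub the periodic roles source, pool, terminal, pool, source, and so on. The first of them is the clean source of $p_i$. All these sources have quality 0, and all these terminals have bound 1. The inner vertices of the path have capacity $g_i$, and the sources and terminals among them are marked.

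The hub is marked and has capacity $g$. If it is a pool, then its arcs either all enter it or all leave it. In that case, attach one more leaf to it, a terminal with bound 1 or a source with quality 0, respectively. The graph is a subgraph of a bouquet with $n+1$ heads.

In a flow of cost zero, the two arcs at an inner pool carry equal flows, and the two arcs at an inner source or terminal carry flows with sum $g_i$. The last arc of the $i$th path therefore carries 0 or $g_i$, and either value can be obtained by the choice at $p_i$. Saturation of the hub means that these values add up to $g$. Again, cost zero is achievable exactly for yes-instances of SUBSET SUM. ∎

## 6 Subgraph-closed classes of networks

**Lemma 8** *A subgraph-closed class $\mathcal G$ that is not tame contains all brooms, or all bouquets of some width, or all bouquets of some length.*

*Proof* Consider the connected graphs in $\mathcal G$ that contain a junction.

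Suppose first that they have arbitrarily long paths. In such a graph, let $X$ consist of a junction $p$ and four of its neighbors. Deleting $X$ splits a long path into at most six pieces, one of which is still long. Take a shortest path from $X$ to this piece, and continue along the longer part of the piece. If the resulting path starts at a neighbor of $p$, extend it to $p$. It avoids at least three of the four chosen neighbors, and so yields a long broom. Hence $\mathcal G$ contains all brooms.

Otherwise, their paths have length at most some $\ell$, and they have arbitrarily many junctions. Fix a root in such a graph. For each junction $p$, choose a set $N(p)$ of four neighbors and a shortest path from the root to $p$. Let $X(p)$ consist of $N(p)$ and the vertices of this path. Then $|X(p)|\le\ell+5$. Since $p\in X(p)$, at most $\ell+5$ junctions give the same set.

The sunflower lemma [10] states that every sufficiently large family of sets of bounded size has a subfamily of any prescribed size whose pairwise intersections all equal one set, the *core*. Apply it to the sets $X(p)$, keep one junction for each selected set, and discard the junctions that lie in the core. The core contains the root. By the pigeonhole principle, arbitrarily many of the remaining junctions $p$ agree on three things:

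- the intersection $J$ of $N(p)$ with the core;
- the last core vertex on the chosen path to $p$;
- the distance $e$ from this vertex to $p$, where $1\le e\le\ell$.

If $J\ne\emptyset$, these junctions are the heads of a bouquet of width $|J|$. If $J=\emptyset$, take for each $p$ the part of its path that starts at the last core vertex. Being a shortest path, it contains only one neighbor of $p$, so three members of $N(p)$ complete it to a broom. These brooms share only their tip, and they form a bouquet of length $e$.

Only finitely many widths and lengths can occur. One of them therefore occurs with arbitrarily many heads, and $\mathcal G$ contains all bouquets of that kind. ∎

**Theorem 4** *Let $\mathcal G$ be closed under taking subgraphs, and fix $k_{\max}\ge1$. The POOLING PROBLEM on $\mathcal G$ with $|K|\le k_{\max}$ can be solved in polynomial time if $\mathcal G$ is tame. Otherwise it is NP-hard, even with $|K|=1$ and no direct arcs.*

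*Proof* Let $\mathcal G$ be tame. The connected components of a network are independent instances, and their graphs belong to $\mathcal G$. A component without junctions has no mixing pool, so Proposition 1 applies. Theorem 1, with a constant depending only on $\mathcal G$ and $k_{\max}$, applies to every other component.

If $\mathcal G$ is not tame, combine Lemma 8 with Theorems 2 and 3. ∎

**Theorem 5** *Let $\mathcal G$ be closed under taking subgraphs, and let $K$ be unrestricted. The POOLING PROBLEM on $\mathcal G$ can be solved in polynomial time if the connected graphs in $\mathcal G$ that contain a junction have bounded size. Otherwise it is NP-hard, even without direct arcs.*

*Proof* Components without junctions are again covered by Proposition 1. In a component of bounded size, introduce proportions $\lambda_{sp}$ with $x_{sp}=\lambda_{sp}\sum_tx_{pt}$, and substitute $w_p^k=\sum_sq_s^k\lambda_{sp}$ in (2). This describes the feasible flows with a bounded number of variables, so Proposition 3(b) gives an optimal one.

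If the sizes are unbounded, then these connected graphs have unbounded degrees or arbitrarily long paths. In the first case, $\mathcal G$ contains all stars, and Proposition 2 applies. In the second, $\mathcal G$ is not tame, and Theorem 4 applies. ∎

The algorithms in Theorems 4 and 5 compute an optimal flow one component at a time. With many components, the total cost is a sum of many algebraic numbers. No claim is made that this sum can be compared exactly with a threshold in polynomial time.

The border can also be stated in terms of the direct arcs alone.

**Corollary 1** *Fix $\gamma\ge1$ and a subgraph-closed class $\mathcal G$. Consider the POOLING PROBLEM with $|P|\le\gamma$, $|K|\le\gamma$, and direct arcs forming a graph in $\mathcal G$. It can be solved in polynomial time if the paths in $\mathcal G$ have bounded length, and it is NP-hard otherwise.*

*Proof* If paths of direct arcs have length at most $\ell$, then all paths in the network have length at most $(\gamma+1)\ell+2\gamma$, and Theorem 1 applies. Otherwise $\mathcal G$ contains all paths, and the direct arcs in the proof of Theorem 2 form a path. ∎

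In particular, bounds on both $|P|$ and $|K|$ suffice for polynomial solvability when there are no direct arcs. This is one of the cases asked about in [13].

## 7 Conclusions and open questions

The complexity of the POOLING PROBLEM has been determined on every subgraph-closed class of undirected graphs. With a fixed number of quality parameters, hardness has two causes. One is a component that can hold many mixing pools. The other is a component that can hold a single mixing pool and a long path. With an unrestricted number of quality parameters, a node of large degree is a third cause.

The new reductions use numbers of exponential magnitude. It remains open which of the hard classes are hard in the strong sense, and in particular whether brooms admit a pseudo-polynomial algorithm. The degree of the polynomial in Theorem 1 grows quickly with $\gamma$, and its best possible growth is not determined here.

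The dichotomies restrict the undirected graph and leave the roles of its vertices free. A finer classification could also prescribe which vertices are sources, pools and terminals. Another extension is to allow arcs between pools. Two adjacent pools of degree three can then act as one mixing pool, so the border must lie elsewhere.
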